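# Cluster points without limits: an obstruction to convergence of iterates for continuous objectives in two or more variables

Claude

*Autonomous unpublished manuscript*

**Abstract** The random search method CARTopt guarantees that cluster points of its iterates are essential local minimizers, almost surely and under mild conditions. We ask whether any method can make the iterates themselves converge. For continuous objectives in $n\ge2$ variables the answer is no. Given any randomized algorithm that sees the objective only near the points it queries, we construct a continuous $f$ on which the iterates converge to a stationary point with probability zero. Outside its connected set of global minimizers, $f$ is smooth with nonzero gradient. Its level sets are deformed balls with exactly the volumes of those of $\|x\|^2$. If the algorithm finds the minimizer of every smooth function of this kind, then almost surely every minimizer of $f$ is a cluster point. Conversely, a variant of CARTopt converges almost surely on lower semi-continuous functions with bounded level sets that satisfy a local volume bound. These include the locally Hölder and the semialgebraic ones.

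**Keywords** Nonsmooth optimization · Random search · Convergence of iterates · Essential local minimizer · Local information

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous. Robertson, Price and Reale [14] treat (1) with CARTopt, which fits a classification tree to low and high sample points and then samples the boxes labelled low. They use the following solution concept.

**Definition 1** (Essential local minimizer) A point $x_*$ is an essential local minimizer if $f(x)\ge f(x_*)$ for almost every $x$ in some neighborhood of $x_*$.

When the samples stay in a compact set and the values are bounded below, their Theorem 14 states that each *cluster point* of the iterates is an essential local minimizer with probability one. Their abstract speaks of *convergence* of the sequence. The two statements differ when several minimizers share a value. We ask whether any algorithm, however expensive, can close this gap.

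Stronger local guarantees have been obtained since, but they still concern subsequences. Audet, Bouchet and Bourdin [3] add a covering step to direct search and show that all refined points are local solutions, for a wide class of discontinuous functions. Convergence of the whole sequence is usually derived from extra structure such as analyticity [1]. Without such structure particular methods are known to fail: see [1] for gradient descent, [2] for pattern search, [5] for several methods of convex optimization, and [10] for probabilistic direct search. These examples leave open the possibility of a better method.

Two earlier results apply to all algorithms that use local information. Stephens and Baritompa [16] show that the sample points cannot be guaranteed to accumulate only at global minimizers, and that with randomization the probability of success can be arbitrarily small. Their obstruction is an undiscovered deeper well, so it does not affect a method content with a local minimizer. Kornowski, Padmanabhan and Shamir [13] obtain lower bounds for local guarantees on Lipschitz functions, but these concern a limited number of queries in high dimension.

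We show that for $n\ge2$ every algorithm using local information fails with probability one on some continuous function, even with unlimited queries and derivatives of all orders. The function has no spurious local minimizer and no saddle point. It also satisfies exactly the power law of Dorea [8] on which the stopping rule of CARTopt is based. It is built from $\|x\|^2$ by repeating four steps:

(i) Keep two parallel copies of a valley floor available.

(ii) If some deformation of the valley makes the iterates hesitate between the copies, apply it.

(iii) If none does, the algorithm has committed itself, so discard the copy it prefers.

(iv) Dig a lower and narrower valley which the queries made so far are unlikely to have met.

Several ideas come from computability theory. Extracting a cluster point is known to be harder than taking a limit [7], and Kihara [12] constructs simply connected planar continua without computable points. Our bookkeeping is a finite injury argument [15], and Lebesgue density is used against randomization as in [11]. No computability restriction is placed on the algorithms here.

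Section 2 defines the algorithms considered. Sections 3 and 4 develop the geometric tools, and Sect. 5 assembles the objective function. The main theorem is proved in Sect. 6. Section 7 gives a convergent variant of CARTopt, and Sect. 8 concludes. Lebesgue measure is written $m(\cdot)$. In Sects. 3–6 we assume $n\ge2$.

## 2 Local algorithms

All the randomness of an algorithm is represented by a seed $\omega$, uniform on $[0,1]$. The notion of local information follows [13, 16].

**Definition 2** (Local algorithm) A local algorithm assigns to each continuous $f:\mathbb R^n\to\mathbb R$ *queries* $x_t(f)$ and *iterates* $z_t(f)$ in $\mathbb R^n$, for $t\ge1$. Each is a measurable function of $\omega$, and $x_1$ does not depend on $f$. For each seed and each $t$, if $g=f$ in a neighborhood of each of $x_1(f),\dots,x_t(f)$, then $x_{t+1}(g)=x_{t+1}(f)$ and $z_t(g)=z_t(f)$.

The algorithm may therefore use values, subgradients or Taylor series, and its iterates need not be points it has queried. A method that works in batches, or halts, is covered by repeating its latest iterate. CARTopt is a local algorithm.

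Fix a local algorithm, and define the finite measure

$$\mu_{g,T}(E)=\sum_{t\le T}\Pr\bigl(x_t(g)\in E\bigr).$$

**Lemma 3** *Let $f=g$ outside a closed set $E$. With probability at least $1-\mu_{g,T}(E)$, the first $T$ queries and iterates are the same for $f$ and $g$, and these queries avoid $E$.*

*Proof* With at least this probability $x_1(g),\dots,x_T(g)$ lie in the open complement of $E$. Definition 2 then applies for every $t\le T$. $\square$

## 3 Transforming the sphere function

For an open set $U$, let $\mathcal D(U)$ be the group of volume-preserving $C^\infty$ diffeomorphisms of $\mathbb R^n$ that equal the identity outside a compact subset of $U$. Each of them maps $U$ onto itself.

**Definition 4** (Transformed sphere function) The class $\mathcal S$ consists of the functions $g(x)=\|\Psi(x)\|^2$ with $\Psi\in\mathcal D(\mathbb R^n)$. The minimizer of $g$, which is its only critical point, is written $p(g)$.

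### 3.1 Flows along arcs

An *arc* is a $C^\infty$ embedding $\Gamma:[0,1]\to\mathbb R^n$, and we also write $\Gamma$ for its image. An arc in an open set $U$ has *tubular coordinates* [9]. These are given by a diffeomorphism $\Theta$ from a neighborhood of $[0,1]\times\{0\}$ in $\mathbb R\times\mathbb R^{n-1}$ onto an open subset of $U$, with $\Theta(s,0)=\Gamma(s)$. Part (c) below is classical [6].

**Lemma 5** *Let $U$ be open and let $\Gamma$ be an arc in $U$.*

(a) *For each smooth $a:[0,1]\to\mathbb R$ there is a smooth divergence-free field $X$, compactly supported in $U$, with $X(\Gamma(s))=a(s)\Gamma'(s)$.*

(b) *For each neighborhood $O$ of $\Gamma(0)$, some $\Psi\in\mathcal D(U)$ fixes $\Gamma(0)$ and maps $\Gamma$ into $O$.*

(c) *If $U$ is connected and $p,q\in U$, some $\Psi\in\mathcal D(U)$ maps $q$ to $p$.*

*Proof* Use tubular coordinates $(s,y)$ and put $J=|\det D\Theta|$. Let $\chi$ be a cutoff, compactly supported in the coordinate domain and equal to one near $[0,1]\times\{0\}$. Extend $a$ smoothly and set

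$$H=a(s)J(s,0)\,y_1\,\chi(s,y),\qquad Y=J^{-1}\bigl(\partial_{y_1}H,\,-\partial_sH,\,0,\dots,0\bigr).$$

Then $\operatorname{div}(JY)=0$, and $Y=(a(s),0,\dots,0)$ on $[0,1]\times\{0\}$. The image of $Y$ under $\Theta$ is the field required in (a). Its flow lies in $\mathcal D(U)$.

With $a(s)=-s$, the flow at time $\tau>0$ sends $\Gamma(s)$ to $\Gamma(e^{-\tau}s)$, which gives (b). With $a=1$, the flow at time one sends $\Gamma(0)$ to $\Gamma(1)$. Composing such maps along the segments of a polygonal path gives (c). $\square$

### 3.2 Hiding the minimizer

A query placed exactly at $p(g)$ would certify that point as a local minimizer. This has to be prevented.

**Definition 6** (Hidden function) A function $g\in\mathcal S$ is hidden if, with probability one, $x_t(g)\ne p(g)$ for all $t$.

**Lemma 7** *If $g\in\mathcal S$ and $U$ is an open neighborhood of $p(g)$, then $g\circ\Psi$ is hidden for some $\Psi\in\mathcal D(U)$.*

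*Proof* Write $p=p(g)$. We choose closed balls $U\supset B_1\supset B_2\supset\cdots$ centered at $p$, with radii tending to zero, and maps $\Phi_j\in\mathcal D(\operatorname{int}B_j)$. For a binary word $w$ of length $j$, put $\Phi_w=\Phi_1^{w_1}\circ\cdots\circ\Phi_j^{w_j}$.

Given $B_j$, let $\Phi_j$ be the flow of a field from Lemma 5(a) that does not vanish at $p$. Take the time positive but so short that $\Phi_j(p)\ne p$ and

$$\|\Phi_w\circ\Phi_j-\Phi_w\|_{C^j}\le2^{-j-1}$$

for all words $w$ of length $j-1$. Then choose $B_{j+1}$ so small that it is disjoint from $\Phi_j(B_{j+1})$.

Let $\sigma$ be an infinite binary word, with initial segments $\sigma|j$. The maps $\Phi_{\sigma|j}$ converge in every $C^r$ norm to a map $\Phi_\sigma$ with Jacobian one and $\|D\Phi_\sigma-I\|\le1/2$. Hence $\Phi_\sigma\in\mathcal D(U)$. Since $\Phi_\sigma=\Phi_{\sigma|j}$ outside $B_{j+1}$, these two maps send $B_{j+1}$ onto the same set. By induction the $2^j$ sets $\Phi_w(B_{j+1})$, for $w$ of length $j$, are disjoint. The points $p_\sigma=\Phi_\sigma(p)$ are therefore distinct.

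Put $g_w=g\circ\Phi_w^{-1}$ and $g_\sigma=g\circ\Phi_\sigma^{-1}$. Then $p(g_\sigma)=p_\sigma$. Also $g_\sigma=g_{\sigma|j}$ outside the compact set $\Phi_\sigma(B_{j+1})$, which shrinks to $p_\sigma$ as $j\to\infty$.

The laws of the countably many random points $x_t(g_w)$, with $w$ finite, have only countably many atoms in total. Choose $\sigma$ such that $p_\sigma$ is not one of them. Suppose that, for some seed, $t$ is the first time at which $x_t(g_\sigma)=p_\sigma$. For large $j$ the functions $g_\sigma$ and $g_{\sigma|j}$ agree near all earlier queries, so $x_t(g_{\sigma|j})=p_\sigma$. This is a countable union of null events, and so $g_\sigma$ is hidden. $\square$

## 4 Arcs and valleys

Fix a bounded connected open set $D_0$ containing the origin, and nonempty open subsets $O_1,\dots,O_\ell$ of $D_0$.

### 4.1 Admissible arcs

A *list* is a finite sequence of pairs $(A_0,A_1)$, where $A_0$ and $A_1$ are open sets with disjoint closures. Each pair records a choice that is being kept available.

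**Definition 8** (Admissible arc) An arc is admissible for the empty list if it meets every $O_i$. Suppose the list $\mathcal L'$ consists of $\mathcal L$ followed by $(A_0,A_1)$. An arc is admissible for $\mathcal L'$ if, for both $b=0$ and $b=1$, it has a subarc that lies in $A_b$ and is admissible for $\mathcal L$.

**Lemma 9** *Some arc in $D_0$ is admissible for the empty list. If $\Gamma$ is admissible for $\mathcal L$, then the following hold.*

(a) *Every arc sufficiently close to $\Gamma$ in the uniform norm is admissible for $\mathcal L$.*

(b) *If $(A_0,A_1)$ is the $j$th entry of $\mathcal L$ and $b\in\{0,1\}$, then $\Gamma$ has a subarc in $A_b$ that is admissible for the first $j-1$ entries.*

(c) *If $\Gamma$ lies in an open set $U$, then a pair can be appended to $\mathcal L$ so that some arc in $U$ is admissible for the longer list.*

*Proof* Mark $\ell$ points on a segment in $D_0$, and pick distinct unmarked targets in $O_1,\dots,O_\ell$. Removing finitely many points leaves $D_0$ connected. So Lemma 5(c) moves the marked points to their targets one at a time, each move fixing the others. The image of the segment is the first arc required.

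Admissibility is certified by finitely many conditions of the form $\Gamma(I)\subset A$, with $I$ a closed interval or a point and $A$ open. This gives (a).

An arc with an admissible subarc is itself admissible. Hence $\Gamma$ is admissible for every initial segment of $\mathcal L$, and (b) follows from the definition.

For (c), take tubular coordinates in $U$. For small $\lambda>0$ the arcs $s\mapsto\Theta(s,\pm\lambda e_1)$ are disjoint, and they are admissible for $\mathcal L$ by (a). Let $A_0$ and $A_1$ be neighborhoods of them with disjoint closures. Join the two arcs by a smooth U-turn in the region $s>1$. $\square$

### 4.2 Digging a valley

**Definition 10** (State) A state is a pair $(g,D)$, where $g\in\mathcal S$ is hidden and $D$ is a bounded connected open set containing $p(g)$. Its set of *continuations* is

$$\mathcal R(g,D)=\{g\circ\Psi:\Psi\in\mathcal D(D),\ g\circ\Psi\text{ is hidden}\}.$$

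If $h\in\mathcal R(g,D)$, then $(h,D)$ is a state, $h=g$ outside $D$, and $h(D)=g(D)$. Moreover $\mathcal R(h,D')\subset\mathcal R(g,D)$ for each state $(h,D')$ with $D'\subset D$.

**Lemma 11** *Let $(h,D)$ be a state, let $A$ be open, and let $\Gamma\subset D\cap A$ be an arc admissible for $\mathcal L$. For every $T\geq 1$ and $\eta>0$ there are a state $(g',D')$, an arc $\Gamma'\subset D'$ admissible for $\mathcal L$, and a compact set $E\subset D$ such that*

(a) *$g'\in\mathcal R(h,D)$, and $g'=h$ outside $E$;*

(b) *$\overline{D'}\subset E\cap A$, and $g'<\eta$ on $D'$; and*

(c) *$\mu_{h,T}(E)\le\eta$.*

*Proof* Write $\mu=\mu_{h,T}$ and $p=p(h)$. Since $h$ is hidden, $\mu(\{p\})=0$. Let $\Pi$ be a polygonal path in $D$ from $\Gamma(0)$ to $p$.

The set $\Gamma\cup\Pi$ is Lebesgue null. By Fubini's theorem its translate by $u$ is $\mu$-null for almost every $u$. The open rays from $p$ are disjoint, so only countably many have positive $\mu$-measure. Hence $[p,p+u]$ is also $\mu$-null for almost every $u$.

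Choose such a $u$, so small that $\Gamma'=\Gamma+u$ is admissible and lies in $A$, and that

$$F=\bigl((\Gamma\cup\Pi)+u\bigr)\cup[p,p+u]\subset D.$$

The set $F$ is compact, connected and $\mu$-null. For small $\rho$, its open $\rho$-neighborhood $U$ is connected, and $E=\overline U$ lies in $D$ and satisfies (c).

Let $q=\Gamma'(0)$. By Lemma 5(c), some $\Psi_2\in\mathcal D(U)$ maps $q$ to $p$. By Lemma 5(b), some $\Psi_1\in\mathcal D(U)$ fixes $q$ and brings $\Gamma'$ so close to $q$ that $h'=h\circ\Psi_2\circ\Psi_1$ is less than $\eta$ on $\Gamma'$. Note that $p(h')=q$.

Let $D'$ be a connected open neighborhood of $\Gamma'$ with closure in $U\cap A\cap\{h'<\eta\}$. By Lemma 7 there is a hidden function $g'=h'\circ\Psi_3$ with $\Psi_3\in\mathcal D(D')$. It satisfies (a) and (b). $\square$

## 5 Generating the objective function

One step of the construction is used only for algorithms with a minimal guarantee on smooth problems.

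**Definition 12** (Consistent algorithm) A local algorithm is consistent if, for every $g\in\mathcal S$, the point $p(g)$ is almost surely a cluster point of $\{z_t(g)\}$.

Compass search is consistent [18], and so is steepest descent with Armijo backtracking. By [14, Theorem 14], CARTopt without its stopping rule is consistent provided its samples remain bounded on each function in $\mathcal S$.

List the dyadic subintervals of $[0,1]$ as $I_1,I_2,\dots$, and regard each as an event concerning the seed. Call an open ball *rational* if its center and radius are rational. A *task* is either a rational ball or a triple $(e,N,b)$, with positive integers $e,N$ and $b\in\{0,1\}$. Fix a sequence in which every task occurs infinitely often.

Each entry of the list carries an index $e$ and is written $(A_0^e,A_1^e)$. An index may be *retired*, which is permanent. The list always carries the smallest unretired indices, in increasing order. The construction is given in Fig. 1. It is an existence proof, and the test in Step 2(b) need not be computable.

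> **Fig. 1** Construction of the functions $g_k$
>
> 1. **Initialize:** Choose a hidden $g_0=\|\Psi_0(\cdot)\|^2$ with $\Psi_0\in\mathcal D(D_0)$, and an arc $\Gamma_0\subset D_0$ meeting every $O_i$. The list is empty and no index is retired.
>
> 2. **for** $k=1,2,\dots$ **do**
>
>    (a) Set $h_k=g_{k-1}$, $T_k=k$, $\Gamma=\Gamma_{k-1}$ and $A=\mathbb R^n$.
>
>    (b) If the $k$th task is $(e,N,b)$ and $e$ is in the list, put
>    $$\pi(h,T)=\Pr\bigl(z_t(h)\notin\overline{A_b^e}\text{ for all }N\le t\le T\ \big|\ I_e\bigr).$$
>    If $\pi(h,T)<1/3$ for some $h\in\mathcal R(g_{k-1},D_{k-1})$ and $T\ge k$, take these as $h_k$ and $T_k$.
>
>    Otherwise retire $e$, set $A=A_b^e$, and delete this entry and all later entries from the list. Replace $\Gamma$ by a subarc in $A$ that is admissible for the shortened list.
>
>    (c) If the $k$th task is a ball $B$ meeting $D_{k-1}$, and the algorithm is consistent, choose $h_k\in\mathcal R(g_{k-1},D_{k-1})$ with $p(h_k)\in B$. Choose $T_k\geq k$ so that, with probability at least $1-2^{-k}$, some $z_t(h_k)$ with $k\le t\le T_k$ lies in $B$.
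>
>    (d) Append an entry for the least unretired index not in the list. Replace $\Gamma$ by an arc in $D_{k-1}\cap A$ that is admissible for the longer list.
>
>    (e) Apply Lemma 11 to $(h_k,D_{k-1})$, $A$ and $\Gamma$, with $T=T_k$ and $\eta=2^{-k}$. Call the results $(g_k,D_k)$, $\Gamma_k$ and $E_k$.

Every step can be carried out. Step 1 uses Lemmas 7 and 9, and Steps 2(b) and 2(d) use parts (b) and (c) of Lemma 9. In Step 2(c), Lemma 5(c) moves the minimizer into $B\cap D_{k-1}$ and Lemma 7 hides it there. Consistency then supplies $T_k$.

## 6 Non-convergence analysis

**Theorem 13** *Let $n\ge2$ and let a local algorithm be given. Let $D_0$ be a bounded connected open set containing the origin, and let $O_1,\dots,O_\ell$ be nonempty open subsets of $D_0$. There is a continuous $f:\mathbb R^n\to[0,\infty)$, equal to $\|x\|^2$ outside $D_0$, whose zero set $K$ has the following properties.*

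(a) *$K$ is nonempty, compact and connected, and meets every $O_i$. Outside $K$ the function $f$ is $C^\infty$ and $\nabla f\ne0$. For every $c>0$, the set $\{f<c\}$ is the image of the ball $\{\|x\|^2<c\}$ under a volume-preserving diffeomorphism of $\mathbb R^n$.*

(b) *With probability one, no query lies in $K$ and $\{z_t(f)\}$ does not converge to a point of $K$.*

(c) *If the algorithm is consistent, then with probability one every point of $K$ is a cluster point of $\{z_t(f)\}$.*

*Proof* Replace each $O_i$ by a ball whose closure lies in the original set, and run the construction of Fig. 1.

*Part (a).* For $j\ge k\ge1$ we have $g_j\in\mathcal R(g_k,D_k)$. So $g_j=g_k$ outside $D_k$, and $0\le g_j<2^{-k}$ on $D_k$. The functions $g_k$ therefore converge uniformly to a continuous $f$ with

$$f=g_k\ \text{ outside }D_k,\qquad 0\le f\le2^{-k}\ \text{ on }D_k. \tag{2}$$

Since $\overline{D_k}\subset D_{k-1}$, the set $K=\bigcap_kD_k=\bigcap_k\overline{D_k}$ is nonempty, compact and connected. Each $D_k$ contains $\Gamma_k$ and so meets $O_i$. By compactness $K$ meets $\overline{O_i}$.

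By (2), $f=0$ on $K$. A point $x\notin K$ lies outside some $\overline{D_k}$. Then $f=g_k$ near $x$ and $x\ne p(g_k)$, so $f$ is smooth near $x$ with $f(x)>0$ and $\nabla f(x)\ne0$. Finally, $\{f<c\}=\{g_k<c\}$ whenever $c>2^{-k}$.

*Part (b).* By (2) and Lemma 11, $f=h_k$ outside $E_k$. Lemma 3 gives

$$\Pr\bigl(z_t(f)=z_t(h_k)\text{ and }x_t(f)\notin E_k\text{ for all }t\le T_k\bigr)\ge1-2^{-k}. \tag{3}$$

As $K\subset E_k$ and $T_k\ge k$, almost surely no query lies in $K$.

Let $C$ be the event that $\{z_t(f)\}$ converges to a point of $K$. We claim that

$$\Pr(C\mid I_e)\le 2/3\qquad\text{for every }e. \tag{4}$$

Suppose first that $e$ is retired, at stage $j$ and by the task $(e,N,b)$. Let $A$ and $\pi$ be as at that stage. Then $K\subset D_j\subset A$. For every $k\ge j$ the function $h_k$ belongs to $\mathcal R(g_{j-1},D_{j-1})$. Because $e$ was retired, $\pi(h_k,T_k)\ge1/3$. By (3),

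$$\Pr\bigl(z_t(f)\notin A\text{ for all }N\le t\le k\ \big|\ I_e\bigr)\ge\frac13-\frac{2^{-k}}{\Pr(I_e)}.$$

Let $k\to\infty$. With conditional probability at least $1/3$, the iterates avoid $A$ from time $N$ on. Such iterates cannot converge to a point of $K$, since $A$ is open. This proves (4) in the first case.

Now suppose that $e$ is never retired. An entry with index at most $e$ is deleted only when an index smaller than $e$ is retired, and this happens finitely often. By Step 2(d), from some stage on $e$ remains in the list with a fixed pair $(A_0,A_1)$.

Fix $N$ and $b$. The task $(e,N,b)$ occurs at arbitrarily late stages $k$, and there the first alternative of Step 2(b) must apply. By (3),

$$\Pr\bigl(z_t(f)\notin\overline{A_b}\text{ for all }t\ge N\ \big|\ I_e\bigr)\le\frac13+\frac{2^{-k}}{\Pr(I_e)}.$$

Let $k\to\infty$ and then $N\to\infty$. The iterates eventually avoid $\overline{A_b}$ with conditional probability at most $1/3$. A convergent sequence eventually avoids at least one of the disjoint closed sets $\overline{A_0}$ and $\overline{A_1}$. This proves (4) in the second case.

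Thus $C$ occupies at most two thirds of every dyadic interval. By the Lebesgue density theorem, $\Pr(C)=0$.

*Part (c).* A rational ball $B$ that meets $K$ meets every $D_k$. It is the task at infinitely many stages $k$. At each of them, Step 2(c) and (3) show that some $z_t(f)$ with $t\ge k$ lies in $B$ with probability at least $1-2^{1-k}$. So $B$ is almost surely visited infinitely often. There are only countably many such balls, and (c) follows. $\square$

The set $K$ is exactly the set of essential local minimizers of $f$. It is also the set of stationary points in the Clarke, Fréchet or limiting sense, since each of these conditions reduces to $\nabla f=0$ where $f$ is smooth. Weakening the solution concept in these ways does not help.

By choosing the $O_i$, the set $K$ can be made to pass within any prescribed distance of every point of a prescribed box. The iterates of a consistent algorithm then return to all parts of that box forever. One function also defeats any countable family of algorithms: apply part (b) to the algorithm that runs the $i$th member with probability $2^{-i}$.

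By part (a), $m(\{f<c\})$ is exactly proportional to $c^{n/2}$. The distributional model behind the stopping rule of CARTopt [14, Eq. (13)] therefore holds without error, with $\kappa=n/2$. That model gives no control over the position of the iterates.

Call an algorithm *comparison-based* if its queries and iterates are unchanged when $f$ is composed with a continuous, strictly increasing function. CARTopt without its stopping rule is of this type.

**Corollary 14** *Let $n\ge2$. For each comparison-based local algorithm there is a $C^\infty$ function with bounded level sets, whose critical points form the connected set $K$ of its global minimizers, and for which parts* (b) *and* (c) *of Theorem 13 hold.*

*Proof* Take $f$ from Theorem 13. Let $\gamma_i$ be smooth and unbounded on $[0,\infty)$, zero on $[0,2^{-i}]$, and with positive derivative beyond $2^{-i}$. Each $\gamma_i\circ f$ vanishes near $K$ and so is $C^\infty$. Choose $c_i>0$ so small that $c_i\gamma_i$ on $[0,i]$, and $c_i\gamma_i\circ f$ on the ball of radius $i$, have $C^i$ norm at most $2^{-i}$. Then $\gamma=\sum_i c_i\gamma_i$ is smooth and unbounded, with $\gamma'>0$ on $(0,\infty)$. The function $\gamma\circ f$ is $C^\infty$, and the algorithm behaves on it as on $f$. $\square$

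The restriction $n\ge2$ cannot be removed from Theorem 13. For a continuous function of one variable with bounded level sets, classical bracketing produces shrinking nested intervals that each contain a local minimizer. The iterates converge to a limit of local minimizers, and under part (a) that limit lies in $K$.

## 7 A convergent variant of CARTopt

Dorea's law concerns the volume of the low points in a ball of fixed radius. Convergence can be restored by a bound in which the radius shrinks together with the level. In this section $n\ge1$, and $f$ is lower semi-continuous and may take the value $+\infty$. Put

$$\underline f(x)=\sup_{r>0}\ \operatorname*{ess\,inf}_{\|y-x\|<r}f(y).$$

The function $\underline f$ is lower semi-continuous, and $f\le\underline f$. Equality holds almost everywhere. Indeed, $\{f<\underline f\}$ is covered by the null sets $B\cap\{f<q\}$, where $B$ is a rational ball and $q\le\operatorname{ess\,inf}_Bf$ is rational.

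**Definition 15** (Regular point) Fix a positive function $\theta$ on $(0,\infty)$. A point $x$ is regular if $\underline f(x)<\infty$ and the set

$$G(x,r)=\{y:\|y-x\|<r,\ f(y)<\underline f(x)+r\}$$

has measure at least $\theta(r)$ for all sufficiently small $r>0$.

The algorithm is stated in Fig. 2. Step 2(b) serves the same purpose as the minimum sub-region radius of [14] and the covering step of [3]. Selecting a minimizer by its distance from an anchor goes back to Tikhonov [17]. Step 2(d) intersects successive approximate level sets, which allows one regular point to suffice.

> **Fig. 2** Anchored CARTopt
>
> 1. **Initialize:** Choose $x_0$, $\delta>0$ and positive tolerances $\tau_k\downarrow0$. Set $W_0=x_0+\delta[-1,1]^n$ and $Q_0=\emptyset$. Sample uniformly in $W_0$ until a point with a finite value $v_0$ is found, and let $S_0$ consist of that point. Draw a standard normal anchor $a\in\mathbb R^n$.
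>
> 2. **for** $k=1,2,\dots$ **do**
>
>    (a) Evaluate $f$ on a finite batch $X_k$, such as the next batch of CARTopt.
>
>    (b) Evaluate $f$ at a point $\xi_k$ drawn uniformly from $W_{k-1}$. Set $S_k=S_{k-1}\cup X_k\cup\{\xi_k\}$ and $v_k=\min_{S_k}f$.
>
>    (c) Set $\Lambda_k=\{x\in S_k:f(x)\le v_k+\tau_k\}$, and
>    $$L_k=\Lambda_k+\tau_k[-1,1]^n,\qquad W_k=W_{k-1}\cup\bigl(\Lambda_k+\delta[-1,1]^n\bigr).$$
>
>    (d) Set $Q_k=Q_{k-1}\cap L_k$. If this is empty, *reset* $Q_k=L_k$.
>
>    (e) Let $c_k$ be a point of $Q_k$ nearest to $a$. Report a point $z_k\in\Lambda_k$ with $\|z_k-c_k\|_\infty\le\tau_k$.

**Assumption 16** We require that

(a) $f$ is lower semi-continuous, has bounded level sets, and is finite on a subset of $W_0$ of positive measure;

(b) the samples are independent of $a$, and the batches almost surely avoid any given Lebesgue null set; and

(c) $\theta(\tau_k)\ge(k+1)^{-1/2}$ for all large $k$.

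The batches of CARTopt satisfy (b), being drawn from boxes of positive volume. For every $\theta$, condition (c) is met by tolerances that decrease slowly enough.

**Theorem 17** *Let Assumption 16 hold. With probability one, $\{z_k\}$ is bounded, all its cluster points are essential local minimizers, and it converges if at least one cluster point is regular.*

*Proof* Every $\Lambda_k$ lies in $\{f\le v_0+\tau_1\}$, so $\{z_k\}$ and $W=\bigcup_k W_k$ are bounded. Let $G$ be a Borel set, and let $j<k$ and $M$ be positive integers. Conditioning on the past at each draw gives

$$\Pr\bigl(G\subset W_j,\ m(W)\le M,\ \xi_i\notin G\text{ for }j<i\le k\bigr)\le e^{-(k-j)m(G)/M}. \tag{5}$$

For each rational ball $B$ on which $\underline f$ attains its infimum at a regular point, fix one such point $x_B$. Write $v=\lim v_k$. The following statements hold almost surely, for every rational ball $B$ contained in some $W_j$.

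(i) $f=\underline f$ on every $S_k$.

(ii) $v\le\operatorname{ess\,inf}_Bf$.

(iii) If $x_B$ is defined, then $S_k$ meets $G(x_B,\tau_k)$ for all large $k$.

Statement (i) holds because the samples avoid null sets. For (ii), apply (5) to $B\cap\{f<q\}$ for each rational $q>\operatorname{ess\,inf}_Bf$. For (iii), apply (5) to $G(x_B,\tau_k)$. For large $k$ this set lies in $B$ and has measure at least $(k+1)^{-1/2}$, so the bounds are summable in $k$ and the Borel–Cantelli lemma applies. Only countably many choices of $B$, $q$, $j$ and $M$ are involved.

Let $x$ be a cluster point of $\{z_k\}$. Since $z_k\in\Lambda_k$, some rational ball $B$ containing $x$ lies in some $W_j$. From $f(z_k)\le v_k+\tau_k$, statements (i) and (ii), and lower semi-continuity of $\underline f$,

$$f(x)\le\underline f(x)\le v\le\operatorname*{ess\,inf}_Bf\le\underline f(y)\qquad\text{for all }y\in B. \tag{6}$$

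Hence $x$ is an essential local minimizer.

Suppose that $x$ is regular. By (6), the point $x_B$ is defined and $\underline f(x_B)\le v\le v_k$. Then (iii) gives $x_B\in L_k$ for all $k$ beyond some $k_0$. If a reset occurs after $k_0$, then $x_B$ belongs to $Q_k$ from that time on, and no further reset is possible. So there are finitely many resets.

After the last reset, the compact sets $Q_k$ decrease to a nonempty compact set $Q$. Whether the resets stop, and the set $Q$ when they do, are determined by the samples and so are independent of $a$. The Lipschitz function $\operatorname{dist}(\cdot,Q)$ is differentiable almost everywhere, and a point of differentiability has a unique nearest point in $Q$. Thus $a$ almost surely has a unique nearest point $c$.

Every cluster point of $\{c_k\}$ lies in $Q$ and is at distance at most $\operatorname{dist}(a,Q)$ from $a$. Therefore $c_k\to c$, and $z_k\to c$. $\square$

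**Corollary 18** *Let parts* (a) *and* (b) *of Assumption 16 hold, and take $\tau_k=2/\ln(k+1)$. If $f$ is locally Hölder or semialgebraic, then $\{z_k\}$ converges almost surely to an essential local minimizer. For any prescribed modulus of continuity $\varpi$, suitable tolerances give the same conclusion for every $f$ that is locally continuous with modulus a constant multiple of $\varpi$.*

*Proof* Take $\theta(r)=e^{-1/r}$, so that $\theta(\tau_k)=(k+1)^{-1/2}$. It suffices to show that, whenever $\underline f(x)<\infty$, the set $G(x,r)$ contains a ball of radius $r^q$ for some $q$ and all small $r$. This is immediate for locally Hölder $f$.

For semialgebraic $f$, the set $G(x,r)$ is semialgebraic and has positive measure, so it has interior points. Its inradius is a positive semialgebraic function of $r$. Such a function is bounded below by a power of $r$ near zero [4].

For the last claim, choose $0<\rho(r)\le r$ with $\varpi(\rho(r))\le r^2$. Let $\theta(r)$ be the volume of a ball of radius $\rho(r)$. Then every point is regular. $\square$

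The semialgebraic case includes discontinuous penalties and barriers, such as the discontinuous Rosenbrock problems of [14]. The corollary also shows that continuity in Theorem 13 cannot be strengthened to Hölder continuity, or to any modulus fixed before the algorithm is chosen.

## 8 Conclusion

In two or more variables, the cluster point guarantee of CARTopt cannot be upgraded to convergence by any algorithm using local information. Each such algorithm fails with probability one on a continuous function whose only stationary points are its connected set of global minimizers. The function depends on the algorithm, and its level sets have the same topology and volumes as those of the sphere function. For lower semi-continuous functions with bounded level sets, a volume bound in shrinking balls at one cluster point is enough for a modified CARTopt to converge. The results are asymptotic, and no claim is made about rates or numerical performance.

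## References

1. Absil, P.-A., Mahony, R., Andrews, B.: Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. **16**, 531–547 (2005)
2. Audet, C.: Convergence results for generalized pattern search algorithms are tight. Optim. Eng. **5**, 101–122 (2004)
3. Audet, C., Bouchet, P.-Y., Bourdin, L.: Convergence towards a local minimum by direct search methods with a covering step. arXiv:2401.07097 (2024)
4. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
5. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
6. Boothby, W.M.: Transitivity of the automorphisms of certain geometric structures. Trans. Am. Math. Soc. **137**, 93–100 (1969)
7. Brattka, V., Gherardi, G., Marcone, A.: The Bolzano–Weierstrass theorem is the jump of weak Kőnig's lemma. Ann. Pure Appl. Log. **163**, 623–655 (2012)
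8. Dorea, C.C.Y.: Stopping rules for a random optimization method. SIAM J. Control Optim. **28**, 841–850 (1990)
9. Hirsch, M.W.: Differential Topology. Springer, New York (1976)
10. Huang, C., Zhang, Z.: Non-convergence analysis of probabilistic direct search. arXiv:2606.01320 (2026)
11. Jockusch, C.G., Soare, R.I.: $\Pi^0_1$ classes and degrees of theories. Trans. Am. Math. Soc. **173**, 33–56 (1972)
12. Kihara, T.: Incomputability of simply connected planar continua. Computability **1**, 131–152 (2012)
13. Kornowski, G., Padmanabhan, S., Shamir, O.: On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization. arXiv:2409.10323 (2024)
14. Robertson, B.L., Price, C.J., Reale, M.: CARTopt: a random search method for nonsmooth unconstrained optimization. Comput. Optim. Appl. (2013). doi:10.1007/s10589-013-9560-9
15. Soare, R.I.: Recursively Enumerable Sets and Degrees. Springer, Berlin (1987)
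16. Stephens, C.P., Baritompa, W.: Global optimization requires global information. J. Optim. Theory Appl. **96**, 575–588 (1998)
17. Tikhonov, A.N.: On the stability of the functional optimization problem. USSR Comput. Math. Math. Phys. **6**(4), 28–33 (1966)
18. Torczon, V.: On the convergence of pattern search algorithms. SIAM J. Optim. **7**, 1–25 (1997)
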